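# The Worst-Case Efficiency of Optimization Flow Control with On-line Measurement under Every Work-Conserving Discipline

Claude

*Autonomous unpublished manuscript*

## Abstract

In Low's on-line version of optimization flow control, each link charges a fixed multiple $\gamma$ of its backlog, and each source responds to the total charge on its single path. Convergence was asserted under a fairness condition on the service discipline. We ask how much utility the algorithm secures if the discipline may be chosen freely, with full knowledge of the network. Let $\overline S$ be the largest number of sources on a link and $\overline L$ the largest number of links on a path.

We construct feedforward networks with $\overline L=3$ and quadratic utilities on which the algorithm, started from empty buffers, obtains only an $O(1/\overline S)$ fraction of the optimal utility in the long run. This holds under every work-conserving discipline and for every step size in Low's range. The convergence theorem is therefore false, and no other condition on a work-conserving discipline repairs it.

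Conversely, suppose rates are bounded, minimum rates are zero, and utilities vanish at zero. Then on every network, every work-conserving discipline obtains at least a $1/(8\overline L\,\overline S)$ fraction, up to an $O(\gamma)$ term. So for any fixed bound of three or more on path length, the best and the worst discipline have the same worst-case order as $\gamma\to0$.

## 1 Introduction

Optimization flow control (OFC) maximizes the total utility of a set of sources by running gradient projection on link prices [5]. The gradient involves the rates at the sources, which a link cannot observe. Low [4] proposed an on-line variant, Algorithm A2, in which each link uses $\gamma$ times its backlog as its price. This paper determines how far from optimal that variant can be.

Under A2 a link sees traffic that upstream queues have already reshaped, so the prices depend on the order in which those queues serve their sources. Theorem 2 of [4] asserts convergence for disciplines that satisfy a fairness condition, C3. This invites a design question. If the operator may choose any work-conserving discipline, tailored to the topology and the utilities, can A2 always be made to work? If not, what fraction of the optimal utility can be guaranteed?

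We prove two results.

- **Theorem 1.** There are feedforward networks, with quadratic utilities and at most three links per path, on which A2 obtains only an $O(1/\overline S)$ fraction of the optimum from empty buffers. This holds for every step size allowed in [4] and every work-conserving discipline. The source that carries nearly all of the optimal utility is eventually shut out forever.
- **Theorem 2.** If rates are bounded, minimum rates are zero and $U_s(0)=0$, every work-conserving discipline obtains at least a $1/(8\overline L\,\overline S)$ fraction, up to an $O(\gamma)$ term.

Three comments put these results in context. First, a smaller step size does not reduce the loss. It only slows the oscillation that causes it. Second, linearization need not reveal the problem. One part of our construction has an optimum that is locally exponentially stable under every work-conserving discipline, yet it loses a third of its utility when started empty. Third, Theorem 1 concerns the order in $\overline S$. Its constant is very large and has not been optimized.

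The optimization framework is due to Kelly, Maulloo and Tan [3] and to Low and Lapsley [5]. It is known that real queues can upset it. The closest work is by Sojoudi, Low and Doyle [7]. They model buffering under disciplines such as first-in-first-out (FIFO) and weighted fair queueing, show that dual and primal–dual algorithms can become unstable, and give sufficient conditions for stability and a new pricing mechanism. Andrews and Slivkins [1] construct oscillations of TCP-like flow control, from a designed initial state, in networks of FIFO and two-priority servers. They name the servers' ignorance of the flow control state as a main cause. The idea of accumulating fluid in one place and releasing it onto another appears in [1] and in earlier instability examples such as [6].

These results concern particular disciplines. We know of no earlier result on A2 that excludes all work-conserving disciplines, or that determines the order of the loss. Joint designs of flow control and scheduling do approach the optimum [2, 8], but they use different congestion signals and may idle a backlogged link.

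Section 2 recalls the model and the algorithm. Section 3 gives the construction, and Section 4 proves the matching guarantee.

## 2 Model and algorithm

### 2.1 Model

We use the model of [4]. Link $l$ has capacity $c_l$ and an unlimited buffer. Source $s$ has a path $L(s)$, which is a sequence of distinct links, and $S(l)$ is the set of sources that use $l$. Put $\overline L=\max_s|L(s)|$ and $\overline S=\max_l|S(l)|$. A network is *feedforward* if its links can be ordered consistently with every path.

Source $s$ chooses a rate in $[0,M_s]$, where $M_s<\infty$. Its utility $U_s$ satisfies $U_s(0)=0$ and the conditions of [4]:

**C1:** $U_s$ is increasing, strictly concave and $C^2$ on $[0,M_s]$.

**C2:** $-U_s''\ge 1/\overline\alpha$ on $[0,M_s]$.

Let $U^*$ be the maximum of $\sum_sU_s(x_s)$ subject to $\sum_{s\in S(l)}x_s\le c_l$ for all $l$.

### 2.2 Algorithm A2

We measure time in units of $1/\gamma$ slots and fluid in units of $1/\gamma$. Then a slot has length $\gamma$, rates are unchanged, and *the price of a link equals its backlog*. A time that is not a multiple of $\gamma$ stands for the next slot boundary. The notation is:

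- $x_s(t)$: the rate of source $s$ in the slot that begins at $t$.
- $x_{ls}(t)$, $y_{ls}(t)$: the input and output rates of $s$ at link $l$. The input at the first link is $x_s(t)$. The output of a link is the input of the next link in the same slot.
- $b_{ls}(t)$: the backlog of $s$ at $l$.
- $p_l=\sum_s b_{ls}$ and $p^s=\sum_{l\in L(s)}p_l$: the link and path prices.

Algorithm A2 is described by

$$x_s(t)=\arg\max_{0\le x\le M_s}\ \{U_s(x)-x\,p^s(t)\},\tag{1}$$

$$b_{ls}(t+\gamma)=b_{ls}(t)+\gamma\,(x_{ls}(t)-y_{ls}(t))\ge0,\qquad y_{ls}(t)\ge 0,\tag{2}$$

$$p_l(t+\gamma)=\Big[p_l(t)+\gamma\Big(\sum_{s\in S(l)}x_{ls}(t)-c_l\Big)\Big]^+ .\tag{3}$$

All buffers are empty at time 0. A *work-conserving discipline* is any choice of outputs that satisfies (2) and (3). Our theorems hold for every such trajectory, so the choice may be centralized, randomized or planned in advance.

Condition C3 of [4] requires that no individual backlog at a link move against the total backlog. It can be met in every feedforward network: share an increase in proportion to the inputs, and a decrease in proportion to the backlogs. Theorem 2 of [4] states that under C1–C3 every limit point of A2 is optimal, provided

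$$0<\gamma<1/(\overline\alpha\,\overline L\,\overline S).\tag{4}$$

The proof has a sign error. Lemma 3 of [4] replaces $\sum_l\pi_l^2-2\sum_{l<l'}|\pi_l||\pi_{l'}|$ by $\|\pi\|_1^2$, but the former equals $-3$ at $\pi=(1,1,1)$.

Both of our proofs use the following fact. Label each unit of fluid with its *quote*, the path price when it was sent. For the purpose of this labelling, the fluid of each source stays in order.

**Lemma 1.** *For every $\theta\ge0$, the network never holds more than $\theta+\gamma M_s$ of fluid from source $s$ with quote at most $\theta$. In particular, all backlogs are bounded.*

**Proof.** This amount can grow only in a slot that begins with $p^s\le\theta$. At that moment all fluid of $s$ lies on its path, so it totals at most $p^s$. The slot adds at most $\gamma M_s$. For the last claim, no fluid has a quote above $U_s'(0)$. ∎

## 3 Networks on which every discipline fails

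### 3.1 The network

Let $n$ be a large multiple of 25, and put

$$\lambda=10^{-5},\qquad \epsilon=n^{-2},\qquad k=n/25,\qquad \Theta=\lambda^2n/100 .$$

The network $\mathcal N_n$ has six individual links and four classes of *access links*.

| Links | Number | Capacity of each |
|---|---|---|
| gates $g,g'$ | 2 | $n/500$ |
| link 0 | 1 | $7$ |
| links 1, 2 | 2 | $\lambda$ |
| link 3 | 1 | $\lambda^2$ |
| class $T$ | $k$ | $1/k$ |
| class $B$ | $3n$ | $5/(3n)$ |
| classes $F_1,F_2$ | $n$ each | $c_F=(\lambda+\lambda^2)/n$ |

Each source has a threshold $K_s$ and a peak rate $M_s$.

| Sources | Path | $K_s$ | $M_s$ |
|---|---|---|---|
| $A$ | $(g,g',0)$ | $6$ | $3$ |
| two $T$ sources per $T$ link $a$ | $(g,a,0)$ and $(g',a,0)$ | $5$ | $1/\epsilon$ |
| one $B$ source per $B$ link $a$ | $(a,0)$ | $1$ | $3$ |
| one $F_i$ source per $F_i$ link $a$ | $(g,a,i)$ | $\lambda$ | $3\lambda$ |
| $H$ | $(2,3,1)$ | $\Theta$ | $3\lambda$ |

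The utilities are

$$U_s(x)=\Big(K_s+\frac{2\epsilon}{3}\Big)x-\frac{\epsilon x^2}{6M_s}.$$

They satisfy C1 and C2 with $\overline\alpha=3/\epsilon^2$. The network is feedforward, $\overline L=3$, and $3n<\overline S<4n$.

Under (4) we have $\gamma<\epsilon^2/(9\overline S)$. No capacity or total input rate exceeds $\overline S/\epsilon$. So in one slot a link price changes by at most $\epsilon/9$, and a path price by at most $\epsilon/3$. The proof of Theorem 1 uses only the following consequence of (1):

$$x_s=M_s\ \text{ if }p^s\le K_s,\qquad x_s=0\ \text{ if }p^s\ge K_s+\epsilon.\tag{5}$$

This also holds if sources react to the price of the previous slot, as in the listing of the algorithm in [4]. We call a source *silent* when its rate is zero. By (5) and Lemma 1,

$$\text{the total backlog of source } s \text{ never exceeds } K_s+2\epsilon.\tag{6}$$

The construction has two parts.

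*A clock.* When $p_0$ falls below 5, the $T$ sources rush to fill their access links and congest both gates. Source $A$ pays at two gates while a $T$ source pays at one, so $A$ is shut out despite its higher threshold. Link 0 drains, and the $B$ sources fill their access links. Once the $T$ links are full, the gates clear and $A$ returns. Together with the output of the $B$ links, it drives $p_0$ up to 6. The $T$ links empty, later the $B$ links empty, and $p_0$ falls again.

*Two floods.* While $g$ is congested, a lightly loaded link $i\in\{1,2\}$ drains. When $g$ clears, the $F_i$ sources fill $n$ access links before $p_i$ can react. These links then overload link $i$ and raise its price to order $n$. A flood lasts longer than one clock period but less than two. Links 1 and 2 are flooded in turn, so one of them always blocks $H$.

### 3.2 The loss of utility

Write $\bar x_s(t)=\frac1t\int_0^tx_s$ for the average rate.

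**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all sufficiently large multiples $n$ of 25. Run A2 on $\mathcal N_n$ from empty buffers, with any step size satisfying (4) and any work-conserving discipline. Then*

$$\limsup_{t\to\infty}\ \sum_sU_s(\bar x_s(t))\ \le\ \frac{C}{\overline S}\,U^* .$$

*Source $H$ has a positive optimal rate, but is silent from time $0.02n$ on.*

By concavity, the same bound holds for the time average of the total utility. The theorem covers disciplines satisfying C3, so it refutes [4, Theorem 2].

The proof takes four lemmas. Throughout, $n$ is large and the constants in $O(\cdot)$ are absolute. Call a time a *tick* if the gates, the $T$ links and the $B$ links are empty and $p_0<5+\epsilon$. Time 0 is a tick. The first lemma shows that no discipline can stop the clock.

**Lemma 2.** *There are ticks $0=\tau_0<\tau_1<\cdots$ with $0.6n\le\tau_{r+1}-\tau_r\le0.6n+702$ such that:*

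*(a) for $6\epsilon\le u\le5$ we have $p_g(\tau_r+u)\ge\min\{2u,2\}$, and also $p_g(u)\ge2$;*

*(b) both gates are empty throughout $[\tau_r+700,\tau_{r+1}]$;*

*(c) the $B$ links work at full capacity throughout $[\tau_r+5,\tau_r+0.6n]$.*

**Proof.** Fix a tick and let $u$ be the time since that tick. Let $v$ be $p_0$ plus the backlog of $A$ at the gates. Let $w\le6$ be the total rate that the access links deliver to link 0. From (2) and (3), in every slot

$$x_A+w-7\ \le\ \frac{v(u+\gamma)-v(u)}{\gamma}\ \le\ x_A,\tag{7}$$

with equality on the left if the slot ends with $p_0>0$. Source $A$ sends only when $v\le p^A<6+\epsilon$, so always $p_0\le v\le7$.

*Step 1: the gates become congested.* The $T$ links receive fluid at total rate at most $2n/500=k/10$. So at time $u$ one of them has price at most $u/10$.

Put $z=p_g+p_0+u/10$. If $z\le5$, the $T$ source through $g$ and that link sends at rate $1/\epsilon$. Then $z$ rises at rate at least $1/\epsilon-n/500-7\ge0.9/\epsilon$. In any slot $z$ falls by less than $\epsilon$. The same argument applies to $g'$, so

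$$p_g,\ p_{g'}\ \ge\ 5-\epsilon-p_0-u/10\qquad(u\ge6\epsilon).\tag{8}$$

Hence $p^A\ge10-2\epsilon-p_0-u/5$, and

$$A\text{ is silent if }u\ge6\epsilon\text{ and }p_0+u/5\le3.9.\tag{9}$$

*Step 2: $A$ is shut out.* Let $u_0$ be the first time with $p_0<1+\epsilon$. Before $u_0$ the $B$ sources are silent and their links are empty, so $w\le1$. By (7),

$$v(u)\le5+\epsilon-3u\qquad(u\le u_0),$$

and so $u_0\le1.4$. For $u\ge u_0$, (7) shows that $v(u)$ is at most $1+\epsilon$ plus the amount that $A$ has sent since the tick.

We claim that $A$ is silent on $[0.4,5]$. Suppose it has been silent at all times in $[0.4,u)$. Then it has sent at most $1.2+3\gamma$, and so

$$p_0(u)\le v(u)\le\max\{5+\epsilon-3u,\ 2.3\}.\tag{10}$$

If $0.4\le u\le5$, then (9) and (10) make $A$ silent at $u$. By induction the claim holds, and (10) holds on $[0,5]$.

Substituting (10) in (8) gives $p_g\ge\min\{2.9u-2\epsilon,\ 2.2-\epsilon\}\ge\min\{2u,2\}$ on $[6\epsilon,5]$. At the initial tick $u_0=0$, so $p_0\le2.3$ and $p_g\ge2$ on that interval. This proves (a).

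*Step 3: the $B$ links fill.* On $[1.4,5]$ we have $v\le2.3$ and $v$ does not increase. It falls at rate at least 1 in every slot that ends with $p_0>0$. So the slots in $[1.4,5]$ that begin with $p_0=0$ have total length at least 1.

Each $B$ link carries a single source and is the first link on its path. The $B$ links therefore have a common price $p_B$, whatever the discipline. If $p_B\le1$ throughout $[0,5]$, each $B$ source sends at least 3 units in the slots just found, while its link serves at most $25/(3n)$. This is a contradiction. So $p_B>1$ at some time in $[0,5]$, necessarily after time $1/3$. A $B$ link needs time $0.6n$ to serve one unit, which proves (c).

*Step 4: the gates clear.* Fluid sent during $[0,700]$ by a $T$ or $F_i$ source is either still in the network at time 700 or has passed through its access link. The access links have total capacity $O(1)$. By (6), the total input to the two gates during $[0,700]$, including that of $A$, is at most

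$$2k(5+2\epsilon)+2n(\lambda+2\epsilon)+O(1)\le0.401\,n.$$

A gate that is nonempty at the end of a slot has served at rate $n/500$ in that slot. Hence the slots in $[0,700]$ that begin with a nonempty gate have total length at most 201.

On $[5,700]$ we have $w\ge5$, so $v$ falls at rate at most 2. It rises at rate at least 1 in a slot that begins with empty gates and $p_0\le6$. If every slot in $[5,700]$ that begins with empty gates had $p_0\le6$, then $v$ would rise by at least $(694-201)-2\cdot201>7$. This is impossible. So at some time $u_1\in[5,700]$ the gates are empty and $p_0>6$.

*Step 5: the next tick.* Let $u_2$ be the first time after $u_1$ with $p_0<5+\epsilon$. From $u_1$ until $u_2$ the $T$ and $B$ sources are silent. Each gate then receives fluid at rate at most $6\lambda n+3<n/500$, so both stay empty.

While the $B$ links work at full capacity, $p_0$ rises whenever it is at most 6. Having no input, they work at full capacity until the slot in which they empty. So $p_0\ge6-\epsilon$ until they are empty. By (c) and (6), this happens between times $0.6n$ and $0.6n+701$.

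Each $T$ link holds at most $10+4\epsilon$ by (6). It is therefore empty by time $700+0.41n<0.6n$. Once the $B$ links are empty too, $p_0\le7$ falls at rate at least 4. Thus $u_2$ is a tick, $0.6n\le u_2\le0.6n+702$, and (b) holds. ∎

We turn to links 1 and 2. Call $Q_r=[\tau_r+701,\tau_{r+1}]$ the $r$-th *quiet interval*. For $i\in\{1,2\}$, let $a$ range over the $F_i$ links and put

$$W_i=p_i+\sum_ap_a .$$

The next lemma describes how these links settle while the gates are empty.

**Lemma 3.** *Let $t\in Q_r$.*

*(a) For every $a$, $\ p_a(t)+p_i(t)\ge\lambda-\epsilon$.*

*(b) If $p_i(t)\ge\lambda$, then $p_a(t')\le\max\{p_a(t)-c_F(t'-t),\,5\epsilon\}$ for all $t'\in[t,\tau_{r+1}]$.*

*(c) Suppose that on $[t,\tau_{r+1}]$ every $p_a\le5\epsilon$, and the input rate of $H$ at link $i$ is at most $\lambda^2$. Then*

$$W_i(\tau_{r+1})\le\max\{W_i(t)-\lambda(\tau_{r+1}-t)/2,\ 2\lambda\}.$$

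**Proof.** From $\tau_r+700$ to $\tau_{r+1}$, gate $g$ has price zero and forwards all fluid at once.

(a) If $p_a+p_i\le\lambda$, the source on $a$ sends at rate $3\lambda$. The sum then rises at rate at least $3\lambda-c_F-\lambda\ge1.5\lambda$. So it exceeds $\lambda$ within one time unit, and afterwards it cannot drop below $\lambda-\epsilon$.

(b) If $p_i\le\lambda-2\epsilon$, then every $p_a\ge\epsilon$ by (a). The access links then deliver $\lambda+\lambda^2$, and $p_i$ rises. Hence $p_i\ge\lambda-3\epsilon$ on $[t,\tau_{r+1}]$. A link with $p_a\ge4\epsilon$ therefore has a silent source and drains at rate $c_F$. A link with $p_a<4\epsilon$ holds at most $5\epsilon$ after the next slot.

(c) If $W_i\ge1.5\lambda$, then $p_i\ge1.5\lambda-5/n>\lambda+\epsilon$. The $F_i$ sources are then silent, and $W_i$ falls at rate at least $\lambda-\lambda^2$. Otherwise $W_i$ rises by at most $\gamma(3\lambda n+\lambda^2)\le\epsilon$ in one slot. ∎

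Say that link $i$ is *ready* at $\tau_r$ if $W_i(\tau_r)\le2\lambda$. We now show that a ready link is flooded, and is ready again two ticks later.

**Lemma 4.** *Suppose link $i$ is ready at $\tau_r$.*

*(a) If the input rate of $H$ at link $i$ is at most $\lambda^2$ on $[\tau_r,\tau_r+702]$, then*

$$p_i(\tau_r+u)\ge\lambda^2(u-702)\qquad(702\le u\le0.95n).$$

*In particular, $H$ is silent on $J_r=[\tau_r+0.02n,\ \tau_r+0.95n]$.*

*(b) If that input rate is at most $\lambda^2$ on $[\tau_r,\tau_{r+2}]$, then link $i$ is ready at $\tau_{r+2}$.*

**Proof.** Measure time from $\tau_r$.

(a) We first show that the $F_i$ sources are silent on $[6\epsilon,5]$. For $r=0$ this follows from $p_g\ge2$. For $r\ge1$, Lemma 3(a) applies at $\tau_r\in Q_{r-1}$, and $p_a+p_i$ falls at rate at most $2\lambda$. By Lemma 2(a), the path price is at least

$$\min\{2u,2\}+\lambda-\epsilon-2\lambda u\ \ge\ \lambda+\epsilon .$$

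So the $F_i$ sources send at most $21\lambda n\epsilon\le\lambda$ in total during $[0,5]$. The fluid available to link $i$ in this period is at most $2\lambda+\lambda+5\lambda^2<5\lambda$. Hence link $i$ is empty at some time in $[0,5]$.

Up to time 702 its input rate exceeds its capacity by at most $2\lambda^2$. Thus $p_i(702)\le1405\lambda^2<0.02\lambda$. By Lemma 3(a), every $F_i$ link then holds at least $0.97\lambda$. All of them therefore work at full capacity until time $0.95n$, and meanwhile $p_i$ rises at rate at least $\lambda^2$. On $J_r$ this gives $p_i\ge\lambda^2(0.02n-702)\ge\Theta+\epsilon$.

(b) By (a), the $F_i$ sources are silent on $[0.01n,0.95n]$. The gates are empty at time $0.01n$, so the $F_i$ links get no input in this period. By (6),

$$p_a(0.7n)\le\lambda+2\epsilon-0.69\,n\,c_F\le0.32\lambda.$$

The quiet interval $Q_{r+1}$ contains $[0.7n,1.2n]$, and $p_i(0.7n)\ge\lambda$. By Lemma 3(b), every $p_a\le5\epsilon$ from time $1.02n$ until the end of $Q_{r+1}$. At time $1.02n$,

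$$W_i\le2\lambda+2\lambda^2(1.02n)+5/n\le3\lambda^2n.$$

At least $0.18n$ time units remain, and $3\lambda^2n<0.09\lambda n$. Lemma 3(c) completes the proof. ∎

It remains to put the two floods out of phase. Source $H$ does this itself at start-up.

**Lemma 5.** *Link 2 is ready at $\tau_1$.*

**Proof.** Link 3 limits the input rate of $H$ at link 1 to $\lambda^2$ at all times. So Lemma 4(a) applies to link 1 at $\tau_0$, and $H$ is silent on $[0.02n,\tau_1]$.

Links 1, 2 and 3 have input rates at most $5\lambda$. During $[0,702]$ the price of $H$ is therefore $O(1)$, which is below $\Theta$. So $H$ sends at rate $3\lambda$, and $p_2(u)\ge2\lambda u$ on this interval.

The $F_2$ sources are thus silenced by gate $g$ on $[6\epsilon,5]$ and by link 2 on $[5,702]$. Each has sent at most $\epsilon$ by time 702, and $p_2(702)\ge\lambda$. By Lemma 3(b), every $F_2$ link holds at most $5\epsilon$ on $[702,\tau_1]$.

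The input rate of link 2 exceeds its capacity by less than $4\lambda$, so $W_2(0.02n)\le0.1\lambda n$. Since $\tau_1-0.02n\ge0.58n$, Lemma 3(c) gives $W_2(\tau_1)\le2\lambda$. ∎

**Proof of Theorem 1.** The hypotheses on $H$ in Lemma 4 always hold at link 1. By induction, link 1 is ready at every even tick, and $H$ is silent on $J_r$ for every even $r$.

Now let $r$ be odd, and suppose link 2 is ready at $\tau_r$. Link 2 is the first link of $H$, so it gets no input from $H$ while $H$ is silent. The interval $J_{r-1}$ contains $[\tau_r,\tau_r+702]$. So Lemma 4(a) applies, and $H$ is silent on $J_r$. The intervals $J_{r-1},J_r,J_{r+1}$ cover $[\tau_r,\tau_{r+2}]$. By Lemma 4(b), link 2 is ready at $\tau_{r+2}$.

Lemma 5 starts this induction. Hence $H$ is silent on $\bigcup_rJ_r=[0.02n,\infty)$.

Backlogs are bounded, so every limit point of $\bar x(t)$ satisfies the capacity constraints. It also has $x_H=0$. Every other source crosses link 0, 1 or 2, so a feasible vector with $x_H=0$ has total utility at most

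$$7(6+\epsilon)+2\lambda(\lambda+\epsilon)<43.$$

On the other hand, giving rate $\lambda^2$ to $H$ alone is feasible, so $U^*\ge\Theta\lambda^2=\lambda^4n/100$. For large $n$ this exceeds 43, so the optimal rate of $H$ is positive. Since $\overline S<4n$, the theorem holds with $C=17200\,\lambda^{-4}$. ∎

**Example: the clock alone.** Delete $H$, the $F_i$ sources and their access links, and links 1, 2 and 3. Keep the step size bound $\gamma<\epsilon^2/(9\overline S)$. Lemma 2 still holds, since its proof used only upper bounds on the $F_i$ traffic.

The optimum gives total rates 3, 1 and 3 to $A$, the $T$ sources and the $B$ sources. Its utility is at least 26. By Lemma 2(c), A2 gives the $B$ sources a long-run total rate of $5-O(1/n)$. So from empty buffers its utility is at most $5+2\cdot6+O(1/n)=17+O(1/n)$, under every work-conserving discipline.

Yet near the optimum, $A$ sends at its peak rate, and the gates and $B$ links empty in one slot and stay empty. The remaining prices obey an affine triangular recursion that does not involve the discipline. Its diagonal entries are $1-27n\gamma/\epsilon$ for link 0 and $1-6\gamma/\epsilon^2$ for each $T$ link. Both lie in $(0,1)$, so the optimum is locally exponentially stable. ∎

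## 4 A guarantee for every discipline

In $\mathcal N_n$, about $\overline S$ sources each store a little cheap fluid, and together they raise a price to order $\overline S$ times what they were quoted. We now show that, on average, a larger factor is impossible.

Let $M=\max_sM_s$, $\ \beta=\max\{8\overline SM,\ \max_lc_l\}$ and $\kappa=\beta\sum_lc_l$. These do not depend on $\gamma$.

**Theorem 2.** *Consider any network whose sources have rates in $[0,M_s]$ with $M_s<\infty$, and utilities satisfying C1 with $U_s(0)=0$. For every $\gamma>0$ and every work-conserving discipline, A2 started from empty buffers satisfies*

$$\liminf_{t\to\infty}\ \frac1t\int_0^t\sum_sU_s(x_s)\ \ge\ \frac{U^*-\kappa\gamma}{8\,\overline L\,\overline S}.$$

The key step compares the price of a link with the quotes of the fluid that crosses it. In the integrals below, prices and rates keep their values from the start of each slot. By Lemma 1 we may fix $P\ge\beta\gamma$ that bounds all link prices.

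**Lemma 6.** *For every link $l$ and every slot boundary $t$,*

$$\int_0^tc_l\,p_l\ \le\ 8\overline S\int_0^t\sum_{s\in S(l)}x_s\,p^s\ +\ \beta\gamma\,c_l\,t\ +\ P^2 .$$

**Proof.** Fix $\theta\ge\beta\gamma$ and put $\theta'=\theta/(4\overline S)$. Call fluid *cheap* if its quote is at most $\theta'$, and *dear* otherwise. By Lemma 1, the cheap fluid in the network from sources in $S(l)$ never exceeds

$$\overline S(\theta'+\gamma M)\le\theta/4+\theta/8=3\theta/8.$$

Call a maximal run of slots in $[0,t)$ that begin with $p_l>\theta'$ an *excursion*. No source in $S(l)$ sends cheap fluid during an excursion. So link $l$ serves at most $3\theta/8$ of cheap fluid in each one.

Consider an excursion in which some slot begins with $p_l>\theta$, and which is not cut off at time $t$. The backlog falls from above $\theta$ to at most $\theta'$, so the link serves at least $3\theta/4$. At least half of what it serves is therefore dear. At most one excursion is cut off, and in it the link serves at most $3\theta/8$ besides dear fluid.

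In a slot that begins with $p_l>\theta\ge\gamma c_l$, the link works at full capacity. Summing over excursions gives

$$c_l\int_0^t\mathbf 1\{p_l>\theta\}\ \le\ 2\int_0^t\sum_{s\in S(l)}x_s\,\mathbf 1\{4\overline S\,p^s>\theta\}\ +\ \theta.$$

Integrate this over $\theta\in[\beta\gamma,P]$, and use $p_l\le\beta\gamma+\int_{\beta\gamma}^P\mathbf 1\{p_l>\theta\}\,d\theta$. ∎

**Proof of Theorem 2.** By (1) and weak duality, in every slot

$$U^*\le\sum_s\big(U_s(x_s)-x_sp^s\big)+\sum_lc_lp_l .$$

Integrate over $[0,t]$ and apply Lemma 6 to each link. Each source uses at most $\overline L$ links, so

$$t\,U^*\le\int_0^t\sum_sU_s(x_s)+(8\overline L\,\overline S-1)\int_0^t\sum_sx_sp^s+\kappa\gamma\,t+\sum_l P^2 .$$

Rate zero is allowed and $U_s(0)=0$, so (1) gives $x_sp^s\le U_s(x_s)$. Substitute this, divide by $t$, and let $t\to\infty$. ∎

## 5 Conclusion

Fix a bound of three or more on path length, and let $\gamma\to0$ in the model of Section 2. The fraction of the optimal utility that A2 guarantees is then $\Theta(1/\overline S)$. The order is the same whether the work-conserving discipline is chosen by an adversary or by a designer who knows everything about the network. To recover optimality on all networks one must change the price, change the source law, or allow a backlogged link to idle.

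Several questions remain open. We do not know whether some work-conserving discipline makes A2 converge whenever paths have at most two links, or whether the factor $\overline L$ in Theorem 2 is needed. Our construction uses nearly linear utilities, and it relies on slow and fast links charging the same price per unit of backlog. It therefore does not settle the corresponding question for logarithmic utilities, or for prices proportional to queueing delay.
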